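\documentclass[12pt]{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ham}{\mathcal{H}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\Ez}{\mathcal{E}_{\mathrm{state}}}
\newcommand{\Ey}{\mathcal{E}_{\mathrm{out}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}

\title{A sharp order barrier for QSR-dissipative one-step schemes
with one sample per step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
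A dissipative system can deliver only a finite amount of energy from a given
state. Karsai and Schulze recently obtained a second-order time discretization
that retains this property for a special class of systems with quadratic supply
rate. We show that their result cannot be extended to all such systems. We
consider arbitrary one-step schemes with one input and one output value per
step, and measure their order in both the state and the output. There is a
lossless polynomial system with a scalar state for which no second-order scheme
is dissipative, whichever storage function is used. We then determine, in terms
of ranks and inertia, the supply rates for which every smooth dissipative system
has a dissipative second-order scheme, both for the original storage function
and for an arbitrary one. For all other supply rates, the best order that can be
guaranteed is one. The schemes are considered on compact sets for small
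stepsizes and are allowed to be discontinuous.
\end{abstract}

{\small
\noindent\textbf{Keywords:} dissipative systems, quadratic supply rate, time
discretization, order barrier, storage function

\noindent\textbf{AMS subject classifications:} 37M15, 65L70, 65P10, 93C10, 93C57
\par}

\section{Introduction}

Many models in physics and control satisfy a dissipation inequality: the stored
energy grows at most by the amount supplied from outside \cite{Wil}. A
time-discrete model that loses this inequality may act as an artificial energy
source. For passive and port-Hamiltonian systems, this can be avoided with
discrete gradients \cite{MQR,CH,BK}, with collocation methods if the energy is
quadratic \cite{KL}, or by averaging the output over each time step
\cite{SSSF,CF,KA}. Plain sampling preserves dissipation inequalities only
approximately \cite{LNT,Ois}.

Karsai and Schulze \cite{KS} treat the larger class of QSR-dissipative systems,
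whose supply rate is a quadratic form with coefficient matrices $Q$, $S$, $R$.
Their discrete gradient scheme has order two and satisfies an exact power
balance. It requires equal input and output dimensions, invertibility of
$Qk(z)+S$, where $k$ is the feedthrough matrix, and a trajectory that avoids the
critical points of the storage function. They leave the extension to more
general QSR-dissipative systems open.

Here we ask whether these restrictions come from the method or from the problem.
The closest negative results we know concern particular classes of
discretizations. No Runge--Kutta method satisfies a discrete energy balance for
all Hamiltonians \cite[Proposition~III.6]{CH}, and time-discrete systems without
feedthrough are subject to restrictions on the supply rate
\cite[Lemma~1]{MAL}. Our lower bounds apply to all one-step schemes that, like
the one in \cite{KS}, evaluate the supply rate at one input and one output value
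per step. Throughout, systems are smooth, schemes act on compact sets with small
stepsizes, and the order refers to the state and the output.

We obtain the following results.
\begin{itemize}
\item We construct polynomial dissipative systems for which every second-order
scheme delivers an unbounded amount of energy along a bounded trajectory,
cf.~Theorem~\ref{thm:cycle}. No discrete storage function exists, not even a
discontinuous or stepsize-dependent one. This can happen with equal input and
output dimensions and with $Qk(z)+S$ singular at a single point,
cf.~Example~\ref{ex:square}.
\item We construct second-order dissipative schemes under a rank condition that
is weaker than the invertibility of $Qk(z)+S$, cf.~Theorem~\ref{thm:second}.
They allow unequal dimensions and critical points. If the supply rate has more
positive eigenvalues than there are inputs, the scheme may be discontinuous and
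the storage function is changed by $O(\tau^2)$, where $\tau$ is the stepsize.
Some change of the storage function is then unavoidable in general,
cf.~Example~\ref{ex:fixed}.
\item We show that these bounds match. For each quadratic supply rate, an
explicit criterion decides whether order two is attainable for all systems,
cf.~Theorem~\ref{thm:main}. Order one is always attainable by a possibly
discontinuous scheme.
\end{itemize}

Section~\ref{sec:setting} contains the definitions and the classification.
The lower bounds are proved in Section~\ref{sec:barriers} and the upper bounds
in Section~\ref{sec:schemes}. Section~\ref{sec:examples} gives explicit
examples, and Appendix~\ref{app} contains an elementary error estimate.

\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm,
$A^\dagger$ for the Moore--Penrose inverse of $A$, and $Da$ for the Jacobian of
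a map $a$. Smooth means $C^\infty$. Output and input are collected in
$w=(y,u)\in\RR^{p+m}$, and $\pi w=u$ is the input component. A bar denotes the
mean over $[0,\tau]$, as in $\bar w=\frac1\tau\int_0^\tau w\,\mathrm dt$.

\section{Problem setting}\label{sec:setting}

\subsection{Dissipative systems}

We study systems
\begin{equation}\label{eq:sys}
\dot z=f(z)+g(z)u,\qquad y=h(z)+k(z)u
\end{equation}
with $z\in\RR^n$, $u\in\RR^m$, $y\in\RR^p$ and smooth $f,g,h,k$. The output
equation can be written as
\[
w=w(z,u):=w_0(z)+\Gamma(z)u,\qquad
w_0=\begin{bmatrix}h\\0\end{bmatrix},\quad
\Gamma=\begin{bmatrix}k\\ I_m\end{bmatrix}.
\]
The supply rate is
\[
s(w)=w\tp\Theta w=y\tp Qy+2y\tp Su+u\tp Ru,\qquad
\Theta=\Theta\tp=\begin{bmatrix}Q&S\\ S\tp&R\end{bmatrix}.
\]
We call \eqref{eq:sys} \emph{dissipative with storage function} $\ham$ if
$\ham\colon\RR^n\to[0,\infty)$ is smooth and
\begin{equation}\label{eq:diss}
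\nabla\ham(z)\tp\bigl(f(z)+g(z)u\bigr)\le s\bigl(w(z,u)\bigr)
\qquad\text{for all } z,u.
\end{equation}
The system is \emph{lossless} if equality holds. Letting $\norm u\to\infty$ in
\eqref{eq:diss} shows that, at every $z$,
\begin{equation}\label{eq:adm}
\Gamma\tp\Theta\Gamma\succeq0 .
\end{equation}
We call $\Theta$ \emph{admissible} if \eqref{eq:adm} holds for some constant
matrix $\Gamma$ with $\pi\Gamma=I_m$. These are exactly the supply rates for
which a dissipative system exists, as one sees by taking $f$, $g$, $h$, $\ham$
to be zero.

\subsection{Dissipative schemes}

\begin{definition}[scheme and order]\label{def:scheme}
Let $K\subset\RR^n\times\RR^m$ be compact. A \emph{scheme on $K$} consists of
arbitrary maps $\Psi(\cdot\,;\tau)\colon K\to\RR^n$ and
$Y(\cdot\,;\tau)\colon K\to\RR^p$, given for all sufficiently small $\tau>0$.
It defines the time-discrete system
\begin{equation}\label{eq:discrete}
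z_{i+1}=\Psi(z_i,U_i;\tau),\qquad Y_i=Y(z_i,U_i;\tau).
\end{equation}
Let $(z^U,y^U)$ solve \eqref{eq:sys} with $z^U(0)=x$ and the constant input $U$.
We set
\begin{align*}
\Ez(\tau)&=\sup_{(x,U)\in K}\tfrac1\tau\norm{\Psi(x,U;\tau)-z^U(\tau)},\\
\Ey(\tau)&=\sup_{(x,U)\in K}\norm{Y(x,U;\tau)-y^U(\tau/2)}.
\end{align*}
The scheme is \emph{consistent} if both errors tend to zero as $\tau\to0$, and
it has \emph{order} $q\in(0,2]$ if both are $O(\tau^q)$.
\end{definition}

Although only constant inputs appear here, order $q$ implies convergence of
order $q$ for smooth inputs, cf.~Appendix~\ref{app}. We do not consider $q>2$,
since a midpoint sample of $u$ determines one step of $\dot z=u$ only up to
$O(\tau^3)$.

\begin{definition}[dissipative scheme]
A scheme on $K$ is \emph{dissipative with storage function}
$V_\tau\colon\RR^n\to[0,\infty)$ if, for all sufficiently small $\tau$ and all
$(x,U)\in K$,
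\begin{equation}\label{eq:ddiss}
V_\tau\bigl(\Psi(x,U;\tau)\bigr)-V_\tau(x)\le\tau\,s\bigl(Y(x,U;\tau),U\bigr).
\end{equation}
\end{definition}

No regularity of $V_\tau$ is required. With smooth symmetric approximations,
the method of \cite[Section~3.2]{KS} is a dissipative second-order scheme with
$V_\tau=\ham$ on every $K$ on which $\nabla\ham\neq0$.

\subsection{Classification of supply rates}

Let $n_+$ and $n_-$ be the numbers of positive and negative eigenvalues of
$\Theta$, and define
\[
\kappa:=\rank\Theta-\rank\begin{bmatrix}Q&S\end{bmatrix}.
\]
We say that a scheme with certain properties \emph{always exists} for $\Theta$
if it exists for every system \eqref{eq:sys} and storage function $\ham$
satisfying \eqref{eq:diss}, and on every compact set $K$.

\begin{theorem}[classification]\label{thm:main}
Let $\Theta$ be admissible. Then $\kappa\le\min\{m,n_+\}$, and the following
statements hold.
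\begin{enumerate}[(i)]
\item A dissipative first-order scheme with $V_\tau=\ham$ always exists.
\item A dissipative second-order scheme with $V_\tau=\ham$ always exists if and
only if $\kappa=n_+$. In this case it can be chosen smooth.
\item A dissipative second-order scheme with some storage function $V_\tau$
always exists if and only if $\kappa=\min\{m,n_+\}$ or $n_-=0$.
\end{enumerate}
If the condition in (ii) or (iii) fails, there are a polynomial dissipative
system with $n=1$, a compact set $K$, and $\delta>0$ such that every consistent
dissipative scheme on $K$, with $V_\tau=\ham$ or with arbitrary $V_\tau$,
respectively, satisfies $\Ey(\tau)\ge\delta\tau$ for all sufficiently small
$\tau$.
\end{theorem}

The largest order $q\le2$ that can be guaranteed is therefore as follows.
\begin{center}\small
\begin{tabular}{l|c|c|l}
condition & $V_\tau=\ham$ & any $V_\tau$ & example of $s$\\ \hline
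$\kappa=n_+$ & 2 & 2 & $y\tp u$,\; $\norm u^2-\norm y^2$\\
$\kappa<n_+$, and $\kappa=m$ or $n_-=0$ & 1 & 2 &
 $\frac12(y_1^2+u_1^2)+y_2u_2$\\
$\kappa<\min\{m,n_+\}$ and $n_-\ge1$ & 1 & 1 & $y_1y_2$
\end{tabular}
\end{center}
The last row cannot occur if $\Theta$ is invertible, since then $\kappa=m$. It
also cannot occur if $p=1$, since $\kappa<n_+$ means
$n_-<\rank[Q\;\,S]\le p$.

The proof of Theorem~\ref{thm:main} is completed in Section~\ref{sec:schemes}.
Both directions use the splitting of $s$ into its positive and negative parts,
which for passive systems is the passage to scattering variables \cite{vdS}. The
spectral decomposition of $\Theta$ gives matrices $P$ and $N$, with $n_+$ and
$n_-$ linearly independent rows, such that
\begin{equation}\label{eq:split}
s(w)=\norm{Pw}^2-\norm{Nw}^2,\qquad PP^\dagger=I,\qquad NP^\dagger=0,
\end{equation}
and $\ker\Theta=\ker P\cap\ker N$. Matrices with no rows are allowed.

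\begin{lemma}\label{lem:linalg}
Let $\Theta$ be admissible.
\begin{enumerate}[(a)]
\item If $\pi\Gamma=I_m$ and \eqref{eq:adm} holds, then
$\ker P\Gamma=\ker\Theta\Gamma$ and
$\kappa\le\rank P\Gamma\le\min\{m,n_+\}$.
\item There is such a matrix $\Gamma$ for which
$\dim\ker\Theta\Gamma=m-\kappa$ and the restriction of $s$ to
$\ker\Gamma\tp\Theta$ has $n_+-\kappa$ positive and $n_-$ negative eigenvalues.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vectors $(y,0)\in\ker\Theta$ form a space of dimension
$p-\rank[Q\;\,S]$. Since $\dim\ker\Theta=p+m-\rank\Theta$, we obtain
$\dim\pi(\ker\Theta)=m-\kappa$. If $P\Gamma v=0$, then
$0\le s(\Gamma v)=-\norm{N\Gamma v}^2$. Hence $\Gamma v\in\ker\Theta$ and
$v=\pi\Gamma v\in\pi(\ker\Theta)$. This shows
\begin{equation}\label{eq:kernel}
\ker P\Gamma=\ker\Theta\Gamma\subset\pi(\ker\Theta)
\end{equation}
and the lower bound on the rank. The upper bound is the size of $P\Gamma$.

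(b) Start from any $\Gamma_0$ as in (a). Choose a subspace
$G_0\subset\ker\Theta$ that $\pi$ maps bijectively onto $\pi(\ker\Theta)$, and a
complement $L$ of $\pi(\ker\Theta)$ in $\RR^m$. For $\varepsilon>0$, put
$G_1=(I+\varepsilon P^\dagger P)\Gamma_0L$. By \eqref{eq:split} and
\eqref{eq:kernel}, every $v\in L\setminus\{0\}$ satisfies
\[
s\bigl((I+\varepsilon P^\dagger P)\Gamma_0v\bigr)
=s(\Gamma_0v)+(2\varepsilon+\varepsilon^2)\norm{P\Gamma_0v}^2>0 .
\]
Thus $s$ is positive definite on $G_1$, and $\dim G_1=\kappa$. For small
$\varepsilon$, the map $\pi\colon G_0\oplus G_1\to\RR^m$ is bijective, because
it is so for $\varepsilon=0$. Let $\Gamma$ be its inverse. Then \eqref{eq:adm}
holds and $\ker\Theta\Gamma=\pi G_0$. Finally, $\ker\Gamma\tp\Theta$ is the
$\Theta$-orthogonal complement of $G_1$, so the last claim follows from
Sylvester's law of inertia.
\end{proof}

\section{Order barriers}\label{sec:barriers}

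Both lower bounds use the storage function
\begin{equation}\label{eq:H}
\ham(z)=\tfrac14z^4+\tfrac13z^3+\tfrac1{12}
=\tfrac1{12}(z+1)^2(3z^2-2z+1)\ge0,\qquad \ham'(z)=z^2(1+z).
\end{equation}
Near the degenerate critical point $z=0$, a single evaluation of the supply rate
misses the energy exchanged in one step by an amount of order $\tau^3$. We
arrange that the gradient of $s$ is $O(\tau)$ there. An output perturbation of
size $o(\tau)$ then changes $\tau s$ only by $o(\tau^3)$ and cannot repair the
error.

\subsection{Arbitrary storage functions}

To exclude every storage function, we let this error accumulate along a cycle.
The role of cycles in dissipativity theory is classical \cite{Wil,HM}.

\begin{theorem}[unbounded energy generation]\label{thm:cycle}
Let $\Theta$ be admissible with $n_-\ge1$ and $\kappa<\min\{m,n_+\}$. Then there
are a polynomial dissipative system with $n=1$ and numbers $\delta,\tau_0>0$
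with the following property. If $\tau\le\tau_0$ and a scheme on
$K=\{|x|\le1,\ \norm U\le4\}$ satisfies
\[
\Ez(\tau)\le\delta,\qquad \Ey(\tau)\le\delta\tau,
\]
then \eqref{eq:discrete} has a trajectory $(z_i,U_i)_{i\ge0}$ in $K$ with
\begin{equation}\label{eq:perpetual}
\sum_{i=0}^{3j-1}\tau\,s(Y_i,U_i)\le-\tfrac14\,j\,\tau^3
\qquad\text{for all } j\ge1 .
\end{equation}
In particular, no function $V_\tau\ge0$ satisfies \eqref{eq:ddiss}.
\end{theorem}

\begin{proof}
We first define the system, then steer the scheme around a cycle, and finally
sum the supply.

\paragraph{The system}
Take $\Gamma$ from Lemma~\ref{lem:linalg}(b). Since $\kappa<m$, there is a unit
vector $c\in\RR^m$ with $\Theta\Gamma c=0$. Since $\kappa<n_+$ and $n_-\ge1$,
the form $s$ is indefinite on $\ker\Gamma\tp\Theta$. Hence there are
$e_1,e_2\in\RR^{p+m}$ with
\begin{equation}\label{eq:vectors}
\Gamma\tp\Theta e_l=0,\qquad s(e_l)=0,\qquad 2e_1\tp\Theta e_2=1,\qquad
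c\tp\pi e_l=0\qquad(l=1,2).
\end{equation}
The last condition is achieved by subtracting from $e_l$ a multiple of
$\Gamma c\in\ker\Theta$, which does not affect the others. With
$e(z,\nu):=(z+z^2)e_1+\nu ze_2$, define
\begin{equation}\label{eq:badsys}
\dot z=c\tp u,\qquad
w(z,u)=e(z,c\tp u)+\Gamma\bigl(u-\pi e(z,c\tp u)\bigr).
\end{equation}
The map $w$ is polynomial, affine in $u$, and satisfies $\pi w(z,u)=u$. So
\eqref{eq:badsys} has the form \eqref{eq:sys}. The two summands of $w$ are
$\Theta$-orthogonal, and \eqref{eq:adm} gives
\[
s(w(z,u))\ge s\bigl(e(z,c\tp u)\bigr)=z^2(1+z)\,c\tp u .
\]
Thus the system is dissipative with the storage function \eqref{eq:H}.

\paragraph{The cycle}
Let $\delta,\tau\le1$. The constants in the $O$-terms below depend only on
$\Theta$, $e_1$, $e_2$. Let $(\xi_i)_{i\ge0}$ be the $3$-periodic sequence
$-1,1,0,-1,\dots$ and set $z_0=-\tau$. Suppose that
$|z_i-\xi_i\tau|\le\delta\tau$, and choose
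\[
\nu_i=\xi_{i+1}-\frac{z_i}\tau,\qquad
\zeta_i=\frac{z_i+\xi_{i+1}\tau}2,\qquad
U_i=\nu_ic+\pi e(\zeta_i,\nu_i).
\]
Then $|\nu_i|\le3$ and $e(\zeta_i,\nu_i)=O(\tau)$, so $(z_i,U_i)\in K$ if $\tau$
is small. By \eqref{eq:vectors} we have $c\tp U_i=\nu_i$. The exact solution
with initial value $z_i$ and constant input $U_i$ therefore passes through
$\zeta_i$ at time $\tau/2$ and reaches $\xi_{i+1}\tau$ at time $\tau$. The bound
on $\Ez$ gives $|z_{i+1}-\xi_{i+1}\tau|\le\delta\tau$, and the construction
continues for all $i$.

\paragraph{The supply}
By \eqref{eq:badsys}, $w(\zeta_i,U_i)=e(\zeta_i,\nu_i)+\nu_i\Gamma c$. The
vector $(Y_i,U_i)$ differs from this by some $r_i$ with
$\norm{r_i}\le\delta\tau$. Using $\Theta\Gamma c=0$, we get
\begin{align*}
s(Y_i,U_i)&=s\bigl(e(\zeta_i,\nu_i)+r_i\bigr)
=\nu_i\zeta_i^2(1+\zeta_i)+O(\delta\tau^2)\\
&=\tau^2\Bigl[(\xi_{i+1}-\xi_i)\Bigl(\frac{\xi_i+\xi_{i+1}}2\Bigr)^2
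+O(\delta+\tau)\Bigr].
\end{align*}
Over one period, the first term in the bracket takes the values $0$,
$-\frac14$, $-\frac14$. This proves \eqref{eq:perpetual} if $\delta$ and
$\tau_0$ are small enough. If \eqref{eq:ddiss} held with $V_\tau\ge0$, the sums
in \eqref{eq:perpetual} would be bounded below by $-V_\tau(z_0)$.
\end{proof}

\begin{remark}
The barrier is not caused by comparing $Y$ with the output at the midpoint. If
$y^U(\tau/2)$ is replaced by $y^U(\theta\tau)$ with
$\theta\in[0,1]\setminus\{\frac12\}$, take
$\zeta_i=(1-\theta)z_i+\theta\xi_{i+1}\tau$, $z_0=0$, and the $2$-periodic
sequence $0,\pm1$. The leading terms then add up to $\pm(2\theta-1)$ per period,
which is negative for one choice of the sign.
\end{remark}

\subsection{The original storage function}

If the storage function is prescribed, a single step suffices.

\begin{proposition}\label{prop:fixed}
Let $\Theta$ be admissible with $\kappa<n_+$, and let $K$ be as in
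Theorem~\ref{thm:cycle}. There are $\delta>0$ and a polynomial system with $n=1$
and storage function \eqref{eq:H} such that every consistent dissipative scheme
on $K$ with $V_\tau=\ham$ satisfies $\Ey(\tau)\ge\delta\tau$ for all
sufficiently small $\tau$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:linalg}(b), we can choose $\Gamma$ and a vector $e_0$ with
$\Gamma\tp\Theta e_0=0$ and $s(e_0)=1$. The system
\[
\dot z=1+z,\qquad w(z,u)=(z+z^2)e_0+\Gamma\bigl(u-(z+z^2)\pi e_0\bigr)
\]
satisfies $s(w)\ge(z+z^2)^2=\ham'(z)\dot z$, so it is dissipative. Take
$x=-\tau/2$ and $U=0$. Then $z^U(t)=(1-\tau/2)\exp(t)-1$, and hence
\[
z^U(\tau)=\tau/2+O(\tau^2),\qquad z^U(\tau/2)=O(\tau^2),\qquad
y^U(\tau/2)=O(\tau^2).
\]
By consistency, $\Psi(x,0;\tau)\ge0$ for small $\tau$. Since $\ham$ is
increasing on $[-1,\infty)$, inequality \eqref{eq:ddiss} yields
\[
\tau\norm\Theta\,\norm{Y(x,0;\tau)}^2\ge\ham(0)-\ham(-\tau/2)
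=\frac{\tau^3}{24}-\frac{\tau^4}{64}.
\]
The claim follows with $\delta=\frac15\norm\Theta^{-1/2}$.
\end{proof}

\section{Time discretization}\label{sec:schemes}

In this section we fix a dissipative system and a compact set $K$. All estimates
are uniform over $K$, and $\tau$ is sufficiently small.

\subsection{Averaging and order one}

Along any solution of \eqref{eq:sys} with $z(0)=x$, integration of
\eqref{eq:diss} gives
\begin{equation}\label{eq:avg}
\ham(z(\tau))-\ham(x)\le\int_0^\tau s(w)\,\mathrm dt
=\tau s(\bar w)+\int_0^\tau s(w-\bar w)\,\mathrm dt .
\end{equation}
If the input is constant and $Q\preceq0$, the last integral is nonpositive. This
is the averaging argument known for passive systems \cite{SSSF,CF,KA}. If
instead $Q\not\preceq0$, fix $w_+=(y_+,0)$ with $s(w_+)=y_+\tp Qy_+=1$. For
every $w$ and $\lambda\ge0$, one of the two signs satisfies
\begin{equation}\label{eq:sign}
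s(w\pm\lambda w_+)\ge s(w)+\lambda^2 .
\end{equation}
Thus a deficit of $\lambda^2$ in the supply rate can be removed by changing only
the output, by $O(\lambda)$. The choice of the sign may be discontinuous.

\begin{proposition}[order one]\label{prop:first}
There is a dissipative first-order scheme on $K$ with $V_\tau=\ham$.
\end{proposition}

\begin{proof}
Use the constant input $U$ and set $\Psi=z^U(\tau)$. Then
$w-\bar w=(y-\bar y,0)=O(\tau)$ and $\bar y=y^U(\tau/2)+O(\tau^2)$. If
$Q\preceq0$, take $Y=\bar y$. Otherwise, the last integral in \eqref{eq:avg} is
at most $\tau\lambda^2$ with $\lambda=O(\tau)$, and we take
$(Y,U)=\bar w\pm\lambda w_+$ with the sign from \eqref{eq:sign}.
\end{proof}

\subsection{Order two}

By \eqref{eq:split}, only variations of $Pw$ contribute positively to the last
integral in \eqref{eq:avg}. We therefore let the input vary within the step and
use it to keep $Pw$ as close to constant as possible. Set $A(z):=P\Gamma(z)$.

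\begin{theorem}[order two]\label{thm:second}
Suppose that $\rank A(z)=\min\{m,n_+\}$ for all $z\in\RR^n$.
\begin{enumerate}[(a)]
\item If $n_+\le m$, there is a smooth dissipative second-order scheme on $K$
with $V_\tau=\ham$.
\item If $n_+>m$, there is a dissipative second-order scheme on $K$ with
$V_\tau=\ham+\tau^2\ham_1$, where $\ham_1\ge0$ is smooth, bounded, and
independent of $\tau$.
\end{enumerate}
The rank condition holds if $\kappa=\min\{m,n_+\}$. It also holds if $p=m$ and
$Qk(z)+S$ is invertible for all $z$.
\end{theorem}

\begin{proof}
The last two claims follow from Lemma~\ref{lem:linalg}(a), since $Qk+S$ is the
upper block of $\Theta\Gamma$. We now define the input within a step and then
treat the two cases.

\paragraph{The input within a step}
As $A$ has full rank, $A^\dagger$ and the orthogonal projection
$\Pi=AA^\dagger$ depend smoothly on $z$. Let $(x,U)\in K$, and let $v$ be a
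parameter with $\norm{v-U}\le1$. Put $\sigma=Pw(x,v)$ and solve \eqref{eq:sys}
from $z(0)=x$ with the feedback
\begin{equation}\label{eq:hold}
u=v+A(z)^\dagger\bigl(\sigma-Pw(z,v)\bigr).
\end{equation}
The pairs $(x,v)$ range over a compact set. Hence the solutions exist on a
common time interval and are smooth in $(t,x,v)$ with uniformly bounded
derivatives. Since $u(0)=v$,
\begin{equation}\label{eq:mean}
\bar u=v+\tau\rho(x,v;\tau)
\end{equation}
with a function $\rho$ that is smooth up to $\tau=0$. Since $(I-\Pi)A=0$, the
signal $\alpha(t):=Pw(z(t),u(t))$ satisfies
\begin{equation}\label{eq:alpha}
\alpha=a(z)+\Pi(z)\sigma,\qquad\alpha(0)=\sigma,\qquad
\text{where } a:=(I-\Pi)Pw_0 .
\end{equation}

\paragraph{The case $n_+\le m$}
Here $\Pi=I$, so $\alpha$ is constant and
$s(w-\bar w)=-\norm{N(w-\bar w)}^2\le0$. The map $v\mapsto U-\tau\rho(x,v;\tau)$
is a contraction of the ball $\norm{v-U}\le1$. Its fixed point satisfies
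$\bar u=U$ and is smooth in $(x,U,\tau)$ by the implicit function theorem. For
this $v$, set $\Psi=z(\tau)$ and $Y=\bar y$. Then \eqref{eq:avg} gives
\eqref{eq:ddiss}, and Lemma~\ref{lem:acc} gives order two.

\paragraph{The case $n_+>m$: storage function}
Now $\alpha$ need not be constant. We show that its variation is controlled by
the increment of a function of the state, up to terms that are small with
$\alpha$. Since $A^\dagger A=I$, the feedback \eqref{eq:hold} reads
$u=u_*(z)+A(z)^\dagger\sigma$ with $u_*=-A^\dagger Pw_0$. Define
\[
b:=Da\,(f+gu_*),\qquad \chi:=a\tp b .
\]
Along the solution, $\dot z=(f+gu_*)(z)+O(\norm\sigma)$. With \eqref{eq:alpha},
this gives
\[
\dot\alpha=b(z)+O(\norm\sigma),\qquad
\tfrac{\mathrm d}{\mathrm dt}\chi(z)=\norm{b(z)}^2
+O\bigl(\norm{a(z)}+\norm\sigma\bigr).
\]
Both $a(z)=(I-\Pi(z))\alpha$ and $\sigma=\alpha(0)$ are bounded in norm by
$\max_{[0,\tau]}\norm\alpha$. So there is a constant $M>0$, independent of
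$x,U,v,\tau$, with
\begin{equation}\label{eq:key}
\norm{\dot\alpha}^2\le\tfrac{\mathrm d}{\mathrm dt}\chi(z)
+M\max_{[0,\tau]}\norm\alpha .
\end{equation}
Write $J=\int_0^\tau\norm{\dot\alpha}^2\,\mathrm dt$ and
$\Delta\chi=\chi(z(\tau))-\chi(x)$. The Cauchy--Schwarz inequality gives
$\max_{[0,\tau]}\norm{\alpha-\bar\alpha}\le\sqrt{\tau J}$. Integrating
\eqref{eq:key} and using Young's inequality, we find
\[
J\le\Delta\chi+M\tau\norm{\bar\alpha}+M\tau^{3/2}\sqrt J
\le\Delta\chi+M\tau\norm{\bar\alpha}+\tfrac12J+\tfrac12M^2\tau^3 .
\]
With $\mu:=M\tau^2$, it follows that
\[
\int_0^\tau s(w-\bar w)\,\mathrm dt
\le\int_0^\tau\norm{\alpha-\bar\alpha}^2\,\mathrm dt\le\tau^2J
\le2\tau^2\Delta\chi+\tau\bigl(2\mu\norm{\bar\alpha}+\mu^2\bigr).
\]
Choose a smooth bounded $\ham_1\ge0$ that differs from $-2\chi$ by a constant on
a ball containing all the solutions considered. By \eqref{eq:avg}, the function
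$V_\tau=\ham+\tau^2\ham_1$ satisfies
\begin{equation}\label{eq:modified}
V_\tau(z(\tau))-V_\tau(x)
\le\tau\bigl(s(\bar w)+2\mu\norm{\bar\alpha}+\mu^2\bigr).
\end{equation}

\paragraph{The case $n_+>m$: input and output}
For $\varepsilon>0$, let $\beta$ be the projection of $\varepsilon\bar\alpha$
onto the closed ball of radius $\mu$ about the origin, and put
$\tilde w=\bar w+P^\dagger\beta$. By \eqref{eq:split},
\[
s(\tilde w)=s(\bar w)+2\bar\alpha\tp\beta+\norm\beta^2 .
\]
If $\varepsilon\norm{\bar\alpha}\ge\mu$, this equals the bracket in
\eqref{eq:modified}. Otherwise, $s(\tilde w)\ge s(\bar w)$ and
$2\mu\norm{\bar\alpha}+\mu^2\le(1+2/\varepsilon)\mu^2$. In both cases,
\begin{equation}\label{eq:almost}
V_\tau(z(\tau))-V_\tau(x)\le\tau\bigl(s(\tilde w)+\lambda^2\bigr),\qquad
\lambda:=\mu\sqrt{1+2/\varepsilon}.
\end{equation}
The projection is nonexpansive and $\bar\alpha$ is uniformly Lipschitz in $v$.
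We can therefore fix $\varepsilon$, independently of $x,U,\tau$, so that
$v\mapsto\pi P^\dagger\beta$ has Lipschitz constant at most $\frac14$. As
$\norm\beta\le\mu$, the map $v\mapsto U-\tau\rho-\pi P^\dagger\beta$ is then a
contraction of the ball $\norm{v-U}\le1$. By \eqref{eq:mean}, its fixed point
satisfies $\pi\tilde w=U$.

The form $s$ is positive definite on a subspace of dimension $n_+>m$. This
subspace meets $\ker\pi$ nontrivially, so $Q\not\preceq0$. For the fixed point
$v$, we may thus set
\[
\Psi=z(\tau),\qquad (Y,U)=\tilde w\pm\lambda w_+
\]
with the sign from \eqref{eq:sign}. Then \eqref{eq:almost} implies
\eqref{eq:ddiss}. Since $\beta$ and $\lambda$ are $O(\tau^2)$, we have
$\bar u=U+O(\tau^2)$ and $Y=\bar y+O(\tau^2)$. Lemma~\ref{lem:acc} gives order
two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound on $\kappa$ is in Lemma~\ref{lem:linalg}(a), and (i) is
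Proposition~\ref{prop:first}. If $\kappa=n_+$, then $n_+\le m$ and
Theorem~\ref{thm:second}(a) applies. Otherwise $\kappa<n_+$, and
Proposition~\ref{prop:fixed} applies. This proves (ii) and the corresponding
lower bound.

If $\kappa=\min\{m,n_+\}$, Theorem~\ref{thm:second} provides the scheme in
(iii). If $n_-=0$, then $s\ge0$ and every scheme is dissipative with $V_\tau=0$.
In the remaining case, Theorem~\ref{thm:cycle} gives the lower bound.
\end{proof}

\begin{remark}[power balance]
For the schemes of Theorem~\ref{thm:second}, the quantity
$s(Y,U)-(V_\tau(\Psi)-V_\tau(x))/\tau$ is nonnegative. By the order conditions
and the midpoint rule, it differs by $O(\tau^2)$ from the dissipation rate
$s-\frac{\mathrm d}{\mathrm dt}\ham$ of $(z^U,y^U)$ at time $\tau/2$. Thus
\eqref{eq:ddiss} is an exact power balance with a dissipation rate that is
accurate to second order.
\end{remark}

\begin{remark}[avoiding exact solutions]
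The proof of Theorem~\ref{thm:second} uses exact solutions of differential
equations. They can be avoided by a projection, in the spirit of
\cite[Section~IV.4]{HLW}. Given any second-order scheme $(\Psi_0,Y_0)$, let
$(\Psi,Y)$ be a global minimizer of
\[
\tau^{-2}\norm{\Psi-\Psi_0}^2+\norm{Y-Y_0}^2\quad\text{subject to}\quad
V_\tau(\Psi)-V_\tau(x)\le\tau s(Y,U),
\]
with the explicit function $V_\tau$ from the proof. The feasible set is closed,
and by the theorem it contains a point with objective value $O(\tau^4)$. So
minimizers exist, and every choice of them defines a dissipative second-order
scheme. No lower bound on $\norm{\nabla\ham}$ is needed.
\end{remark}

\section{Examples}\label{sec:examples}

The four test problems in \cite{KS} satisfy $\kappa=n_+=m$. For smooth data,
Theorem~\ref{thm:second}(a) therefore covers them, including the critical points
of their storage functions. The examples below belong to the other two cases of
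the classification. All of them have the storage function \eqref{eq:H}.

\begin{example}[a lossless system]\label{ex:lossless}
Consider
\[
\dot z=u,\qquad y_1=z+z^2,\qquad y_2=zu,\qquad s=y_1y_2 .
\]
This is the lossless system \eqref{eq:badsys} with $\Gamma=(0,0,1)\tp$, $c=1$,
$e_1=(1,0,0)\tp$, and $e_2=(0,1,0)\tp$. Hence it has no dissipative second-order
scheme on the set $K$ of Theorem~\ref{thm:cycle}. The mechanism is visible for
the scheme with exact states and exact midpoint outputs. The inputs $2,-1,-1$
drive it through the cycle $-\tau\to\tau\to0\to-\tau$, and the total supply is
\[
2\tau\,\ham'(0)-\tau\,\ham'(\tau/2)-\tau\,\ham'(-\tau/2)=-\tau^3/2 .
\]
The dimensions $n=m=1$ and $p=2$ are the smallest possible, by the discussion
after Theorem~\ref{thm:main}.
\end{example}

\begin{example}[invertibility fails at one point]\label{ex:square}
Let $m=p=2$ and
\[
\dot z=u_1,\qquad y_1=z+z^2,\qquad y_2=zu_1,\qquad s=y_1y_2+(y_2+u_2)^2 .
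\]
This is \eqref{eq:badsys} with $\Gamma=[0\;\,I_2]\tp$, $c=(1,0)\tp$,
$e_1=(1,0,0,0)\tp$, and $e_2=(0,1,0,-1)\tp$. Again, no dissipative second-order
scheme exists on $K$. Here
\[
Qk(z)+S=\begin{bmatrix}z/2&0\\ z&1\end{bmatrix},
\]
so the invertibility assumption of \cite{KS} is violated only at $z=0$.
\end{example}

\begin{example}[the storage function has to change]\label{ex:fixed}
Let $m=p=2$ and
\begin{gather*}
\dot z=1+z+u_2,\qquad y_1=2z(1+z)+u_1,\qquad y_2=z^2(1+z),\\
s=\tfrac12(y_1^2+u_1^2)+y_2u_2 .
\end{gather*}
Then $s-\ham'(z)\dot z=(u_1+z+z^2)^2$ and $Qk+S=\frac12I_2$, so the structural
assumptions of \cite{KS} hold everywhere. Comparing the coefficients of $u_2$ in
\eqref{eq:diss} shows that the storage function is unique up to a constant.

For $U=0$, the state equation is that of Proposition~\ref{prop:fixed} and the
output vanishes at $z=0$. The proof of that proposition therefore applies, and
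no dissipative scheme on $K$ with $V_\tau=\ham$ has order greater than one.

If $Y$ is required to be continuous in $x$, such a scheme cannot even be
consistent. Indeed, consistency gives $\Psi(x,0;\tau)>x$ for $|x|\le\frac12$ and
small $\tau$. As $\ham$ is strictly increasing on $[-1,\infty)$ and
$s(Y,0)=\frac12Y_1^2$, inequality \eqref{eq:ddiss} forces $Y_1(x,0;\tau)\ne0$
for all $|x|\le\frac12$. But $Y_1$ tends to $-\frac12$ at $x=-\frac12$ and to
$\frac32$ at $x=\frac12$, which contradicts the intermediate value theorem.

Thus the exclusion of critical points in \cite{KS} cannot be dropped for general
supply rates if $\ham$ is to be kept. By Theorem~\ref{thm:second}(b), order two
is restored by changing $\ham$ by $O(\tau^2)$.
\end{example}

\section{Concluding remarks}

For one-step schemes with one input and one output value per step, ranks and
inertia of the supply matrix decide whether dissipativity and second-order
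accuracy can be combined for all smooth systems. Unequal dimensions are no
obstacle in themselves. For the supply rates in Theorem~\ref{thm:cycle},
however, there are systems for which consistency and an output error $o(\tau)$
already rule out every storage function.

The barriers are worst-case statements, and they concern the output: the scheme
of Proposition~\ref{prop:first} has $\Ez=0$. They do not cover schemes with
memory or with several evaluations of the supply rate per step. It remains open
whether the scheme in Theorem~\ref{thm:second}(b) can be made continuous, and
which order continuous schemes with a modified storage function can reach for
the supply rates in Theorem~\ref{thm:cycle}.

\appendix
\section{One-step schemes: non-constant inputs}\label{app}

\begin{lemma}\label{lem:acc}
Let $(x,U)$ range over a compact set. Let $u$, $\dot u$, $\ddot u$ be uniformly
bounded on $[0,\tau]$, with $\bar u=U+O(\tau^2)$. Then the solution $(z,y)$ of
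\eqref{eq:sys} with $z(0)=x$ satisfies, uniformly,
\[
z(\tau)=z^U(\tau)+O(\tau^3),\qquad y(\tau/2)=y^U(\tau/2)+O(\tau^2),\qquad
\bar y=y^U(\tau/2)+O(\tau^2).
\]
\end{lemma}

\begin{proof}
We have $u-U=O(\tau)$, so Gr\"onwall's lemma gives $z-z^U=O(\tau^2)$ on
$[0,\tau]$. Since $g(z)=g(x)+O(\tau)$, it follows that
$\dot z-\dot z^U=g(x)(u-U)+O(\tau^2)$. Integration yields the first estimate. By
the midpoint rule, $u(\tau/2)=\bar u+O(\tau^2)$ and
$\bar y=y(\tau/2)+O(\tau^2)$, which gives the other two.
\end{proof}

In particular, a scheme of order $q\le2$, applied with $U_i=u(i\tau+\tau/2)$ for
a smooth input $u$, has local state error $O(\tau^{q+1})$ and local output error
$O(\tau^q)$. Suppose that $K$ contains a neighborhood of the exact curve
$(z(t),u(t))$, $t\in[0,T]$. Propagating the local errors along exact solutions,
as in \cite[Section~II.3]{HNW}, then gives global errors $O(\tau^q)$ on $[0,T]$.
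This argument does not require the scheme to be continuous.

\end{document}
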